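# Which Functions Can Be the Efficiency of Kriging Relative to Cokriging?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an exponential model and one sampling scheme, Zhang and Cai showed that the efficiency of kriging relative to cokriging tends to $1-r^2/2$, where $r$ is the correlation between the two variables. We determine all functions of $r$ that can occur as such a limit. The answer is the same for every proportional model that satisfies a weak nondeterminism condition, including all Matérn models in all dimensions. We also find the least number of unshared sites that produces a given function exactly, and how far $r$ can be overstated before cokriging may lose to kriging.

*Key words and phrases:* Canonical moments, cokriging, heterotopic sampling, infill asymptotics, topological degree.

---

Zhang and Cai (2015) compared kriging with cokriging for a bivariate process on the line whose direct and cross-covariances are multiples of one exponential function. They observed the auxiliary variable on a grid twice as fine as that of the primary variable, and found that the ratio of the two prediction variances tends to $1-r^2/2$. In this note, we ask what else the limit could have been.

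Much is known about the absence of a gain. In a proportional model, the two predictors coincide when the variables share their sites (Wackernagel, 2003). Further conditions for no improvement were studied by Dasgupta, Mukhopadhyay and Keith (2020) and Lim and Wu (2022). Bachoc et al. (2022) gave conditions under which two multivariate models yield asymptotically equivalent cokriging predictors. The recent work closest to ours is Chen, Fan and Wang (2026), who bound the gain in a proportional model through the geometry of the two sets of sites.

These results evaluate or bound the gain of a given scheme. To our knowledge, the inverse questions have not been considered:

- Which functions of $r$ can take the place of $1-r^2/2$?
- Does the answer depend on the covariance function or on the dimension?
- How different must the two sets of sites be to produce a given function?

Let $Z$ be a Gaussian process with mean 0 and continuous covariance function $K$ on a bounded open set $D\subset\mathbb R^d$. Consider a bivariate Gaussian process with mean 0 and

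$$
\operatorname{Cov}(Y_i(s),Y_j(s'))=\sigma_{ij}K(s,s'),\qquad \sigma_{11}=\sigma_{22}=1,\quad \sigma_{12}=r\in(-1,1). \tag{1}
$$

We assume that no value of $Z$ is determined by distant values:

$$
Z(s)\notin\overline{\operatorname{span}}\{Z(s'):s'\in D,\ |s'-s|\ge\eta\}\quad\text{for all } s\in D,\ \eta>0. \tag{2}
$$

In particular, $K$ is strictly positive definite. Condition (2) holds whenever $Z$ has a spectral density $f(\omega)\ge c(1+|\omega|)^{-p}$ with $c,p>0$, and hence for every Matérn model. Indeed, a smooth bump function $\varphi$ at $s$ then satisfies $\int|\hat\varphi|^2/f<\infty$, so $\varphi(\cdot)$ is the covariance of $Z(\cdot)$ with some random variable.

Fix $s_0\in D$. A *design* is a pair of finite sets $A,B\subset D\setminus\{s_0\}$, with $Y_1$ observed on $A$ and $Y_2$ on $B$. A site that belongs to only one of them is *unshared*. The *efficiency curve* of the design is

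$$
R(r)=\frac{\operatorname{Var}(Y_1(s_0)\mid Y_1(s),\,s\in A,\ Y_2(s),\,s\in B)}{\operatorname{Var}(Y_1(s_0)\mid Y_1(s),\,s\in A)}. \tag{3}
$$

An *infill sequence* is a sequence of designs in which $A_n$ and $B_n$ both increase to dense subsets of $D$. For a probability measure $\pi$ on $[0,1]$, define

$$
R_\pi(r)=\int_{[0,1]}\frac{1-r^2}{1-r^2t}\,\pi(dt). \tag{4}
$$

This function determines the moments of $\pi$, and hence $\pi$ itself. The curve $1-r^2/2$ corresponds to $\pi=(\delta_0+\delta_1)/2$. If $\pi$ has finite support, its *index* is the number of its atoms in $[0,1)$ plus the number of its atoms in $(0,1)$.

We will establish the following two results for every $K$ satisfying (2).

**(I)** *A function on $(-1,1)$ is the pointwise limit of the efficiency curves of an infill sequence if and only if it equals $R_\pi$ for a probability measure $\pi$ on $[0,1]$. The sequence can be chosen so that $|B_n|/|A_n|$ tends to any prescribed $\kappa\in(0,\infty)$.*

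**(II)** *The efficiency curves of single designs are exactly the $R_\pi$ for which $\pi$ has finite support and $\pi\{1\}>0$. The least number of unshared sites that produces $R_\pi$ is the index of $\pi$. This number can be attained with $A\cap B$ containing any prescribed finite set $C_0\subset D\setminus\{s_0\}$.*

The necessity in both results is an elementary use of canonical correlations (Hotelling, 1936), and we dispose of it first. Write $\langle\cdot,\cdot\rangle$ for covariance, $H_A$ for the span of $\{Z(s):s\in A\}$ and $P_A$ for the projection onto $H_A$. For $u=\sum c_sZ(s)$, put $Y_i(u)=\sum c_sY_i(s)$. Let $e$ be the kriging error $Z(s_0)-P_AZ(s_0)$, scaled to have variance 1.

Choose an orthonormal basis $\{b_i\}$ of $H_B$ such that $\langle P_Ab_i,b_j\rangle=t_i\delta_{ij}$, where $0\le t_i\le1$. The variables $U_i=Y_2(b_i)-rY_1(P_Ab_i)$ are uncorrelated with the primary data, and together with those data they span all the observations. Moreover,

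$$
\operatorname{Cov}(U_i,U_j)=(1-r^2t_i)\delta_{ij},\qquad \operatorname{Cov}(U_i,Y_1(e))=r\langle e,b_i\rangle .
$$

Therefore,

$$
R(r)=1-\sum_i\frac{r^2\langle e,b_i\rangle^2}{1-r^2t_i}. \tag{5}
$$

If $t_i=1$, then $b_i\in H_A$ and the term vanishes. The vectors $(b_i-P_Ab_i)/\sqrt{1-t_i}$ with $t_i<1$ form an orthonormal basis of $H_{A\cup B}\ominus H_A$. Hence the weights $w_i=\langle e,b_i\rangle^2/(1-t_i)$ add up to $\|P_{A\cup B}e\|^2\le1$. Let $\pi$ put mass $w_i$ at each such $t_i$ and the remaining mass at 1. Then (5) says that $R=R_\pi$, and

$$
\pi\{1\}=\frac{\operatorname{Var}(Z(s_0)\mid Z(s),\,s\in A\cup B)}{\operatorname{Var}(Z(s_0)\mid Z(s),\,s\in A)},\qquad \int(1-t)\,\pi(dt)=\|P_Be\|^2. \tag{6}
$$

At least $|A\cap B|$ of the $t_i$ equal 1, and at most $|A|$ are nonzero. Consequently,

$$
\#\{\text{atoms in }[0,1)\}\le|B\setminus A|,\qquad \#\{\text{atoms in }(0,1)\}\le|A\setminus B|. \tag{7}
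$$

This proves the necessity and the lower bound in (II). The necessity in (I) follows from the weak compactness of the probability measures on $[0,1]$. The calculation used only strict positive definiteness. It remains valid if $s_0\in B$, in which case $\pi\{1\}=0$.

The same measure describes cokriging with a wrong correlation. Suppose that $K$ and the variances are known, but a value $\rho\in(0,1)$ is used in place of $r$. The predictor of $Y_1(e)$ is then

$$
\sum_i\frac{\rho\langle e,b_i\rangle}{1-\rho^2t_i}\{Y_2(b_i)-\rho Y_1(P_Ab_i)\}.
$$

The variables in braces are uncorrelated. They have variances $1-2r\rho t_i+\rho^2t_i$ and covariances $r\langle e,b_i\rangle$ with $Y_1(e)$. Hence the mean squared error, divided by the kriging variance, is

$$
1-\int\frac{\rho\,(2r-\rho-\rho^3t)(1-t)}{(1-\rho^2t)^2}\,\pi(dt). \tag{8}
$$

It follows that *cokriging with the value $\rho$ is at least as good as kriging for every design if and only if*

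$$
\rho+\rho^3\le2r. \tag{9}
$$

Sufficiency is clear from (8). If (9) fails, take $t\in(0,1)$ with $\rho+\rho^3t>2r$. Repeated use of (II) gives an infill sequence whose designs all have $\pi=(\delta_t+\delta_1)/2$, and along it (8) is a constant greater than 1.

Designs with $A\subset B$ do not reveal this threshold, because all their $t_i$ are 0 or 1. For example, when $r=0.5$, every $\rho\in(0,1)$ is safe for such designs, whereas (9) holds only up to $\rho\approx0.682$.

Next, we solve the inverse problem explicitly for Brownian motion. This solution covers the exponential model and will be the starting point for a general $K$. For $m\ge1$, let

$$
X=\{x\in\mathbb R^m:0<x_1<\cdots<x_m<1\}.
$$

The *chain* $x\in X$ is the design for predicting $Y_1(0)$ in which $Y_2$ is observed at $x_1,x_3,\ldots$ and $Y_1$ at $x_2,x_4,\ldots$. Take the covariance function $\Gamma_0(a,a')=1-\max(a,a')$ on $[0,1)$, which is that of a Brownian motion run backward from 1. Put $x_0=0$, $x_{m+1}=1$ and $l_j=x_{j+1}-x_j$.

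Let $V_j$ be the variance of the unobserved variable at $x_j$ given the observations at $x_j,\ldots,x_m$, and let $V_{m+1}=0$. Given only the observations at $x_{j+1},\ldots,x_m$, the unobserved and observed variables at $x_j$ have variances $l_j$ and $l_j+V_{j+1}$, and covariance $rl_j$. Hence

$$
V_j=l_j-\frac{r^2l_j^2}{l_j+V_{j+1}}.
$$

The cokriging and kriging variances at 0 are $l_0+V_1$ and $l_0+l_1$. With $F_j=V_j/l_j$, $w=l_0/(l_0+l_1)$ and $\lambda_j=l_{j+1}/l_j$, we obtain

$$
R=w+(1-w)F_1,\qquad F_j=1-\frac{r^2}{1+\lambda_jF_{j+1}}\quad(j<m),\qquad F_m=1-r^2. \tag{10}
$$

Chains correspond one-to-one to the parameters $w\in(0,1)$ and $\lambda_1,\ldots,\lambda_{m-1}>0$. We claim that *under $\Gamma_0$, different chains in $X$ have different curves, and every $R_\pi$ with $\pi$ of index $m$ and $\pi\{1\}>0$ is the curve of one of them.*

For the first assertion, (6) gives $w=\pi\{1\}$, so the curve determines $w$ and $F_1$. Since $F_{j+1}(0)=1$, the identity $\lambda_jF_{j+1}=r^2/(1-F_j)-1$ then determines each $\lambda_j$ and $F_{j+1}$ in turn.

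For the second assertion, write $\pi=w\delta_1+(1-w)\mu$, where $\mu$ is a probability measure on $[0,1)$ of index $m$. If $m=1$, then $\mu=\delta_0$ and $R_\mu=1-r^2$. By induction, it suffices to find, for $m\ge2$, a number $\lambda>0$ and a probability measure $\mu'$ on $[0,1)$ of index $m-1$ such that $r^2/(1-R_\mu)-1=\lambda R_{\mu'}$. Put $\zeta=1/r^2$ and

$$
M(\zeta)=\int\frac{1-t}{\zeta-t}\,\mu(dt),\qquad N(\zeta)=\int\frac{t}{\zeta-t}\,\mu(dt).
$$

Because $1-R_\mu=M$ and $\zeta M+(\zeta-1)N=1$, the required identity is

$$
\frac{N(\zeta)}{\zeta M(\zeta)}=\lambda\int\frac{\mu'(dt)}{\zeta-t}. \tag{11}
$$

The left side is a rational function that vanishes at infinity and is regular at the nonzero atoms of $\mu$. If $\mu$ has $k$ atoms, then $M$ has exactly $k-1$ zeros, one between each pair of consecutive atoms. At such a zero, $M'<0$ and $N=1/(\zeta-1)<0$, so the left side has a simple pole with positive residue.

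The only other possible pole is at 0. If $\mu\{0\}=0$, it is simple with residue $-1/M(0)>0$. If $\mu\{0\}>0$, there is no pole there. The partial fraction expansion therefore gives (11), where $\mu'$ has $k-1$ atoms in $(0,1)$ and has an atom at 0 exactly when $\mu$ does not. Its index is $m-1$, and the claim is proved.

This inversion is a form of the classical continued fraction algorithm of Stieltjes and Wall (Wall, 1948). The gap ratios $l_{j+1}/(l_j+l_{j+1})$ are the canonical moments of $\mu$ (Dette and Studden, 1997). There is also a parallel in the theory of two-phase composites, where Stieltjes functions are realized as effective conductivities (Milton, 2002).

Now consider $K(s,s')=e^{-\alpha|s-s'|}$ on the line, with $0=s_0<s_1<\cdots<s_{m+1}$. Observe $Y_2$ and $Y_1$ alternately at $\pm s_1,\ldots,\pm s_m$, and both variables at $\pm s_{m+1}$. By the Markov property, observations farther out do not matter. By symmetry, only the even part of the process matters, and for $0\le s\le s'$ the even part of $Z$ has covariance

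$$
\cosh(\alpha s)\cosh(\alpha s')\{1-\tanh(\alpha s')\}.
$$

After rescaling, this is $\Gamma_0$ in the variable $\tanh(\alpha s)$, and the shared sites restart the Brownian motion. Hence (10) holds exactly, with $l_j=\tanh(\alpha s_{j+1})-\tanh(\alpha s_j)$. The scheme of Zhang and Cai is the case $m=1$, $s_j=j/n$, and its curve is $1-r^2/\{2\cosh^2(\alpha/n)\}$.

Table 1 compares four schemes that all observe $Y_2$ at $\pm1/n$ and $Y_1$ at $\pm2/n$. In the first three, the only further observations in $[-k/n,k/n]$ are of both variables at $\pm k/n$. Then (10) gives the limit $\pi=(\delta_t+\delta_1)/2$ with $t=(k-2)/(k-1)$. In the fourth, $s_j=j/n$ and $m=n$. Each $\lambda_j$ then tends to 1, and the map $F\mapsto1-r^2/(1+F)$ is a contraction of $[0,1]$ with fixed point $\sqrt{1-r^2}$. The limiting curve is therefore $(1+\sqrt{1-r^2})/2$.

*Table 1. Limiting efficiency of kriging relative to cokriging in the exponential model.*

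| Scheme | $r=0.5$ | $r=0.9$ | $r=0.99$ |
|---|---|---|---|
| $k=2$ (Zhang and Cai) | 0.875 | 0.595 | 0.510 |
| $k=3$ | 0.929 | 0.660 | 0.520 |
| $k=11$ | 0.984 | 0.851 | 0.584 |
| Alternating throughout | 0.933 | 0.718 | 0.571 |

All four curves tend to $1/2$ as $r\to1$, yet at $r=0.9$ the gain ranges from about 15% to 40%. The integrand in (4) increases with $t$, so $1-r^2/2$ is the smallest of all curves with $\pi\{1\}=1/2$.

We now prove the existence statement in (II) for a general $K$. No recursion like (10) is available. Instead, we deform the covariance function into $\Gamma_0$ and show that a solution cannot be lost along the way. The tool is topological degree, which Friedland (1977) used for inverse eigenvalue problems.

Fix $\pi$ of index $m$ with $\pi\{1\}>0$. If $m=0$, take $A=B=C_0$. Assume from now on that $m\ge1$.

Call a covariance function $\Gamma$ on $[0,1)$ *fading* if it is continuous and strictly positive definite, and a process $W$ with this covariance satisfies, for each $a\in[0,1)$,

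$$
\sup\bigl\{|\operatorname{Corr}(W(a),u)|:\ 0\ne u\in\operatorname{span}\{W(a'):1-\varepsilon<a'<1\}\bigr\}\to0\quad\text{as }\varepsilon\to0. \tag{12}
$$

The function $\Gamma_0$ is fading, since for $\varepsilon<1-a$ the supremum is at most $\sqrt{\varepsilon/(1-a)}$. Let $\Gamma$ be any fading covariance function, and put $\Gamma_\tau=(1-\tau)\Gamma_0+\tau\Gamma$ for $0\le\tau\le1$. By the Cauchy–Schwarz inequality, the supremum in (12) for $\Gamma_\tau$ is at most the larger of those for $\Gamma_0$ and $\Gamma$. Hence (12) holds uniformly in $\tau$.

Fix distinct $r_1,\ldots,r_m\in(0,1)$. Let $\Phi_\tau(x)=(R(r_1),\ldots,R(r_m))$, where $R$ is the curve of the chain $x$ under $\Gamma_\tau$. This is continuous on $[0,1]\times X$. Put $y=(R_\pi(r_1),\ldots,R_\pi(r_m))$.

These $m$ values determine the whole curve. By (7), the measure of a chain has at most $\lceil m/2\rceil$ atoms in $[0,1)$ and at most $\lfloor m/2\rfloor$ in $(0,1)$, and the same is true of $\pi$. The difference $\nu$ of two such measures is supported on at most $m+1$ points. Thus $\int(1-zt)^{-1}\nu(dt)$ is a rational function of $z$ whose numerator has degree at most $m$. It vanishes at $z=0$. If it also vanishes at $r_1^2,\ldots,r_m^2$, then $\nu=0$.

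Consequently, $\Phi_\tau(x)=y$ if and only if the chain has measure $\pi$. Together with the Brownian result, this also shows that $\Phi_0$ is one-to-one on $X$ and takes the value $y$.

The main step is to show that

$$
\Sigma=\{(\tau,x)\in[0,1]\times X:\Phi_\tau(x)=y\}\quad\text{is compact.} \tag{13}
$$

Take a sequence in $\Sigma$ that converges to $(\tau^*,x^*)$, where $0\le x_1^*\le\cdots\le x_m^*\le1$. We must show that $x^*\in X$. Let $k$ be the number of coordinates of $x^*$ that are less than 1.

First, the sites cannot collide away from 1. The measure $\pi$ has $\lceil m/2\rceil=|B|$ atoms in $[0,1)$, so along the sequence the numbers $t_i$ in (5) are exactly these atoms. The squared correlation between an element of $H_A$ and an element of $H_B$ is therefore at most the largest of them, which is a constant less than 1. If $x_j^*=x_{j+1}^*<1$ for some $j\ge1$, the correlation between the values at a primary site and an auxiliary site would tend to 1. Hence $x_1^*<\cdots<x_k^*$.

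Second, the sites that tend to 1 lose their influence. Fix $r$. If a combination $Y_1(u_1)+Y_2(u_2)$ of the last $m-k$ observations has variance 1, then

$$
\|u_1\|^2+\|u_2\|^2\le(1-|r|)^{-1}.
$$

By (12) and mean square continuity, both uniform in $\tau$, its covariances with $Y_1(0)$ and with the first $k$ observations tend to 0. The convergence is uniform over such combinations.

Replace the last $m-k$ observations by an orthonormal basis of their span. The joint covariance matrix of $Y_1(0)$ and the observations then converges to a nonsingular block diagonal matrix. One block is an identity matrix. The other is the covariance matrix, under $\Gamma_{\tau^*}$, of $Y_1(0)$ and the observations at $x_1^*,\ldots,x_k^*$. So the cokriging variance converges to that of this limiting design. The same argument applies to the kriging variance, whose limit is positive because no primary site tends to 0.

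The limiting design therefore has curve $R_\pi$. Since $\pi$ has index $m$, (7) forces $k=m$. Since $\pi\{1\}>0$, (6) forces $x_1^*>0$. This proves (13).

By (13), there is a bounded open set $\Omega$ with $\overline\Omega\subset X$ and $\Sigma\subset[0,1]\times\Omega$. We use three properties of the Brouwer degree $\deg(\Phi,\Omega,y)$ of a continuous map $\Phi:\overline\Omega\to\mathbb R^m$ with $y\notin\Phi(\partial\Omega)$ (Lloyd, 1978):

- It is constant along a homotopy that omits the value $y$ on $\partial\Omega$.
- It equals $\pm1$ if $\Phi$ is one-to-one and $y\in\Phi(\Omega)$.
- It is nonzero only if $y\in\Phi(\Omega)$.

The first two give

$$
\deg(\Phi_1,\Omega,y)=\deg(\Phi_0,\Omega,y)=\pm1.
$$

Hence $\Phi_1$, and every continuous map sufficiently close to it on $\overline\Omega$, takes the value $y$.

Choose $\beta<1$ with $x_m\le\beta$ on $\overline\Omega$. The covariance matrices under $\Gamma$ at $(0,x_1,\ldots,x_m)$, for $x\in\overline\Omega$, form a compact set of positive definite matrices. Therefore there is a $\delta>0$ such that, for any continuous covariance function $\Gamma'$ on $[0,\beta]$,

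$$
\sup_{[0,\beta]^2}|\Gamma'-\Gamma|<\delta\quad\Longrightarrow\quad\text{some chain in }\Omega\text{ has curve }R_\pi\text{ under }\Gamma'. \tag{14}
$$

It remains to obtain a fading covariance function from $K$, and this is the role of the shared sites. Take a segment $s(a)=s_0+av$, $0\le a\le1$, $v\ne0$, that lies in $D$ and misses $C_0$. Let $I_\varepsilon=\{s(a):1-\varepsilon\le a\le1\}$. Let $G_\varepsilon$ be the closed span of the values of $Z$ on $C_0\cup I_\varepsilon$, and let $G=\bigcap_{\varepsilon>0}G_\varepsilon$. The projections $Q_\varepsilon$ onto $G_\varepsilon$ converge strongly to the projection $Q$ onto $G$.

Let $\Gamma$ be the covariance function of $W(a)=(I-Q)Z(s(a))$, $0\le a<1$. It is continuous. It is strictly positive definite, because a nontrivial combination of values $Z(s(a_j))$ lying in every $G_\varepsilon$ would contradict (2). For $a'>1-\varepsilon$, we have $W(a')\in G_\varepsilon\ominus G$. The projection of $W(a)$ onto this space is $(Q_\varepsilon-Q)Z(s(a))$, which tends to 0. Hence $\Gamma$ is fading, and we obtain $\Omega$, $\beta$ and $\delta$ as in (14).

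Strong convergence of projections is uniform on the compact set $\{Z(s(a)):0\le a\le\beta\}$. We can thus fix $\varepsilon<1-\beta$ so that the covariance function $\Gamma^{(\infty)}$ of $(I-Q_\varepsilon)Z(s(a))$ is within $\delta/2$ of $\Gamma$ on $[0,\beta]^2$.

Let $C_0\subset C_1\subset\cdots$ be finite sets that increase to a dense subset of $C_0\cup I_\varepsilon$. The covariance function $\Gamma^{(q)}$ of $(I-P_{C_q})Z(s(a))$ converges to $\Gamma^{(\infty)}$ uniformly on $[0,\beta]^2$. For all large $q$, (14) therefore gives a chain $x\in\Omega$ with curve $R_\pi$ under $\Gamma^{(q)}$. Set

$$
A=C_q\cup\{s(x_2),s(x_4),\ldots\},\qquad B=C_q\cup\{s(x_1),s(x_3),\ldots\}. \tag{15}
$$

The residuals $Y_i(u-P_{C_q}u)$ are uncorrelated with both variables on $C_q$. So the two prediction variances of the design (15) are those of the chain $x$ under $\Gamma^{(q)}$. This design has curve $R_\pi$ and exactly $m$ unshared sites, which proves (II).

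To prove (I), note first that (15) leaves room to adjust the sample sizes. Suppose that any finite number of sites from $I_\varepsilon$ is added to $A$ or to $B$. Each prediction variance then stays between its values for the chain under $\Gamma^{(\infty)}$ and under $\Gamma^{(q)}$. As $q\to\infty$, the difference between these values tends to 0 uniformly for $x\in\overline\Omega$ and for $r$ in compact subsets of $(-1,1)$. The kriging variance stays bounded away from 0. Hence, for large $q$, we can bring $|B|/|A|$ arbitrarily close to $\kappa$ with an arbitrarily small change in the curve on any such compact set.

Now let $\pi$ be any probability measure on $[0,1]$. Choose finitely supported probability measures $\pi_n$, each with atoms at 0 and 1, that converge weakly to $\pi$. At step $n$, apply the construction to $\pi_n$, with $C_0$ consisting of $A_{n-1}\cup B_{n-1}$ and the first $n$ terms of a fixed dense sequence in $D\setminus\{s_0\}$. Adjust the sample sizes so that $|B_n|/|A_n|$ is within $1/n$ of $\kappa$ and the curve is within $1/n$ of $R_{\pi_n}$ for $|r|\le1-1/n$. This is an infill sequence whose curves converge to $R_\pi$, and (I) is proved.

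Finally, we show that (2) cannot be replaced by strict positive definiteness. Consider the band-limited covariance function $K(s,s')=\sin(s-s')/(s-s')$ on $D=(-\eta,\eta)$, and put $\gamma=\exp(\eta)-1$. We will show that the measure of every design satisfies

$$
\int(1-t)\,\pi(dt)\le4\gamma^2\quad\text{if }|B|\le|A|,\qquad \int t\,\pi(dt)\le4\gamma^2\quad\text{if }|B|>|A|. \tag{16}
$$

On a short interval, the curve is thus close to 1 or to $1-r^2$, and the sample sizes alone decide which. For $\eta=1/4$, we have $4\gamma^2<1/3$. The measure $(\delta_0+\delta_1)/2$ has mean $1/2$, so *no sequence of designs has the limit $1-r^2/2$ in this model.*

To prove (16), identify $Z(s)$ with $\exp(\mathrm is\omega)$ in $L^2((-1,1),d\omega/2)$. Let $\Pi_n$ be the projection onto the polynomials of degree less than $n$, and let $J\varphi(\omega)=\int_{-1}^\omega\varphi$. For $k\ge1$,

$$
\Pi_k\varphi=0\quad\Longrightarrow\quad J\varphi(\pm1)=0,\quad \Pi_{k-1}J\varphi=0,\quad \|J\varphi\|\le\|\varphi\|/k. \tag{17}
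$$

The first two conclusions follow from $\int\varphi=0$ and integration by parts. For the third, let $p_j$ be the orthonormal Legendre polynomials. Legendre's equation shows that the functions $Jp_j/\sqrt{1-\omega^2}$, $j\ge1$, are orthogonal with squared norms $1/\{j(j+1)\}$. Expanding $\varphi$ in the $p_j$ with $j\ge k$ gives the bound.

Let $S\subset D$ have $n$ points and let $\Pi_n\varphi=0$. Put

$$
\psi=\prod_{s\in S}(I-\mathrm isJ)\varphi=\prod_{s\in S}\Bigl(\frac{d}{d\omega}-\mathrm is\Bigr)J^n\varphi .
$$

By (17), $J^n\varphi$ and its first $n-1$ derivatives vanish at $\pm1$, so integration by parts gives $P_S\psi=0$. Also by (17),

$$
\|\psi-\varphi\|\le\sum_{j=1}^n\binom nj\eta^j\frac{(n-j)!}{n!}\,\|\varphi\|\le\gamma\|\varphi\|.
$$

Hence $\|P_S(I-\Pi_n)\|\le\gamma$. The two projections have the same finite rank, so $\|P_S-\Pi_n\|\le\gamma$.

Now let $n=|A|$. Since $P_Ae=0$ and $e\in H_{A\cup\{s_0\}}$, we have $\|\Pi_ne\|\le\gamma$ and $\|e-\Pi_{n+1}e\|\le\gamma$. If $|B|\le n$, then $\|P_Be\|\le\gamma+\|\Pi_ne\|\le2\gamma$. If $|B|>n$, then $\|e-P_Be\|\le\gamma+\|e-\Pi_{n+1}e\|\le2\gamma$. The second identity in (6) now gives (16).

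Our results concern one prediction site, and the designs in (I) and (II) depend on that site. If both variances in (3) are integrated over a compact region, the ratio is a mixture of curves (4) and so is again of that form. We do not know which measures arise in this way.
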